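# Secure Multipath Routing Against Multi-Link Attacks with One Header Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*— A session must be sent at a prescribed rate over links of limited bandwidth, and an intruder who knows the routing then attacks $k$ links. We propose the *Two-Class algorithm*, which runs in polynomial time for all $k$ and forwards each packet hop by hop according to one header bit. If an attack on a link destroys either all or none of its data, the worst-case loss is at most $9/8$ times that of the best routing. With arbitrary security constants, the factor is $e/(e-1)$. Without the bit, the factor can approach $k$. In the all-or-none model, if the best routing delivers a fraction $v\le 1/3$ of the session, our algorithm certifies the delivery of $4v^2/(1+v)^2$. This is asymptotically optimal, including the constant: under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish an optimum of at least $v$ from one of at most $(4+o(1))v^2$ as $v\to0$. In the same model, we also show that a routing optimized against a single-link attack, if given a constant fraction of extra bandwidth, has loss within a constant factor of the original optimum for every $k$ at once.**

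***Index Terms*— Resilience, security, multipath routing, multi-link attacks, robust flows, approximation algorithms, small-set expansion.**

## I. Introduction

Spreading a data session over many paths limits what an intruder gains from any one link. Lee, Misra, and Rubenstein [13] determined the best way to do so against a *single-link attack*, subject to link bandwidths and a prescribed session rate. In their simulations, the resulting Bound-Control and Lex-Control algorithms also withstood attacks on several links. They left the analysis of such attacks to future work.

A *multi-link attack* changes the nature of the problem. A packet that crosses two attacked links is lost only once, so the damage depends on entire paths and not just on link loads. When the session rate may be chosen freely, the problem is known as *maximum robust flow*. It is NP-hard already for two attacked links. According to the recent account [15], its known worst-case approximation ratios grow linearly with the number $k$ of attacked links, and no hardness of approximation is known beyond strong NP-hardness. A prescribed rate adds a further difficulty, since data that cannot be protected must still be routed and competes for bandwidth with the rest.

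In this paper, we give guarantees for the prescribed-rate problem that depend neither on $k$ nor on the size of the network. We call a network *binary* if an attack on a link destroys either all or none of its data. This includes the usual model in which every link can be cut. Our results are as follows.

- *Loss.* One header bit suffices to come within a factor $9/8$ of the optimal worst-case loss in binary networks, and within $e/(e-1)$ in general networks. In binary networks, the same routing is exactly optimal against an intruder who attacks $k$ links on average.
- *Delivery.* If the optimal routing in a binary network delivers only a small fraction $v$ of the session, we certify $(4-o(1))v^2$. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm can improve the exponent or the constant of this certified guarantee.
- *Single-link solutions.* The loss of the algorithms of [13] can approach $k$ times the optimum. In binary networks with bandwidths enlarged by a factor $1+h$, it is at most $\frac98(1+1/h)$ times the original optimum, for all $k$ simultaneously.

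Section II formulates the problem, and Section III presents the Two-Class algorithm. Section IV analyzes single-link solutions, and Section V gives the hardness results. Section VI reviews related work, Section VII discusses practical issues and what remains open, and Section VIII concludes. The proofs of the theorems are in the appendices.

## II. Problem Formulation

We follow the model of [13]. Table I lists the main notation.

TABLE I. MAJOR NOTATION.

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathcal N,\mathcal L)$ | directed network with source $s$ and sink $t$ |
| $c_l,\ b_l$ | security constant and fraction bound of link $l$ |
| $\mu,\ x_l$ | a routing, and the proportion it sends over link $l$ |
| $D(\mu,A)$ | fraction delivered when the link set $A$ is attacked |
| $v^*,\ \ell^*$ | optimal worst-case delivery and loss |
| $f,\ g$ | protected and unprotected flows |
| $V$ | delivery certified by the Two-Class algorithm |

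### A. Routings and Attacks

We normalize the session rate to one. Each link $l$ has a rational *fraction bound* $b_l\in(0,1]$, which represents its bandwidth, and a rational *security constant* $c_l\in[0,1]$, which is the proportion of its data destroyed when it is attacked. Parallel links are allowed, and every node is reachable from $s$. In a binary network, each link is either *vulnerable* ($c_l=1$) or *safe* ($c_l=0$). For a vector $y$ and a link set $B$, we write $y(B)=\sum_{l\in B}y_l$.

A *routing* is a probability distribution $\mu$ on simple $s$–$t$ paths whose link proportions $x_l=\Pr_{P\sim\mu}[l\in P]$ satisfy $x_l\le b_l$. We assume that a routing exists. This covers both the fixed-rate and the maximal-rate sessions of [13].

An attack on a link set $A$ leaves the delivered fraction
$$D(\mu,A)=\mathbb E_{P\sim\mu}\prod_{l\in P\cap A}(1-c_l).$$
Given an integer $k\ge1$ as part of the input, we define
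$$D_k(\mu)=\min_{|A|\le k}D(\mu,A),\qquad v^*=\max_\mu D_k(\mu),\qquad \ell^*=1-v^*. \tag{1}$$
For $k=1$, this is the minimax problem solved by the Bound-Control algorithm.

### B. Forwarding

The optimum in (1) may assign a whole path to each packet. A routing is *hop-by-hop* if every node picks an outgoing link with probability proportional to $x_l$, independently of the packet's history. In a *two-class* routing, the source writes one bit into each packet, and each of the two classes is forwarded hop by hop with its own proportions.

## III. Two-Class Algorithm

This section describes the algorithm and its guarantees, which are proved in Appendix I.

### A. Description of the Two-Class Algorithm

We split the session into a *protected* flow $f$, which is spread thinly, and an *unprotected* flow $g$, which is counted as lost. Keeping the classes apart confines the use of unavoidable heavy links, as far as possible, to the same packets. Writing $|f|\ge 0$ for the value of a nonnegative $s$–$t$ flow $f$, we solve
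$$
\begin{aligned}
V=\max\quad & |f|-k\theta-\textstyle\sum_l w_l\\
\text{subject to}\quad & |f|+|g|=1,\qquad \theta\ge0,\\
& f_l+g_l\le b_l,\quad c_lf_l\le\theta+w_l,\quad w_l\ge0\quad\forall l\in\mathcal L,\\
& w_l=0\quad\text{whenever } c_l\in\{0,1\}.
\end{aligned}\tag{2}
$$

**Algorithm 1** Two-Class

1. Solve the linear program (2), and cancel any cycles in $f$ and in $g$.
2. The source marks each packet as protected with probability $|f|$.
3. Each node forwards protected packets in proportion to $f$, and other packets in proportion to $g$.

The resulting routing $\mu$ has link proportions $f_l+g_l$. A union bound over the protected packets gives
$$D(\mu,A)\ \ge\ |f|-\sum_{l\in A}c_lf_l\ \ge\ |f|-|A|\theta-\sum_l w_l. \tag{3}$$
Hence $D_k(\mu)\ge V$, and we call $V$ the *certified delivery*. To compare it with $v^*$, let
$$\varphi(v)=\begin{cases}\dfrac{4v^2}{(1+v)^2},&0\le v\le 1/3,\\[2mm] 1-\dfrac98(1-v),&1/3\le v\le1.\end{cases}$$

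*Theorem 1:* (Binary networks) In every binary network and for every $k$:

(a) $V\ge\varphi(v^*)$ and $1-V\le\frac98\ell^*$.

(b) Suppose that the intruder may choose any random set $A$ with $\mathbb E|A|\le k$. Then the largest expected delivery that a routing can guarantee is exactly $V$, and Algorithm 1 guarantees it.

*Theorem 2:* (Arbitrary security constants) In every network and for every $k$:

(a) $1-V\le\frac{e}{e-1}\ell^*$.

(b) Let $0<\varepsilon\le1/2$ be rational. Run Algorithm 1 with the constants $\hat c_l=1$ if $c_l>1-\varepsilon$, and $\hat c_l=\varepsilon c_l$ otherwise. Under the true constants, the resulting routing satisfies
$$D_k(\mu)\ge\varepsilon^{2/\varepsilon}\bigl(\varphi(v^*)-2\varepsilon\bigr).$$

Part (a) of Theorem 2 says nothing when $v^*\le1/e$. Part (b) is numerically weak, but it shows that whenever a constant fraction of the session can be delivered, a constant fraction can be secured in polynomial time.

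### B. Discussion of the Two-Class Algorithm

The function $\varphi$ is the exact worst case of the certificate. Fix a rational $v\in(0,1/3]$, choose $n$ so that $k=(1-v)n$ is an even integer, and put $p=(1-v)/(1+v)$. Connect two stages in series:

- The first has $k/2$ vulnerable links of bound $2p/k$ and one safe link of bound $1-p$.
- The second has $n$ vulnerable links of bound $1/n$.

Under hop-by-hop forwarding, attacking $j$ links of the first stage and $k-j$ of the second leaves $(1-2pj/k)(v+j/n)$. This is concave in $j$ and equals $v$ at both $j=0$ and $j=k/2$. The attack with $j=0$ leaves $v$ under every routing, so $v^*=v$.

Now let the intruder attack the whole second stage with probability $p$, and otherwise attack the vulnerable links of the first. This uses $k$ links on average and leaves $(1-p)^2=\varphi(v)$. Thus $V=\varphi(v)$ by Theorem 1. For $1/3<v<1$, scale the bounds of the example for $1/3$ by $\frac32(1-v)$, and send the remainder over a safe link from $s$ to $t$.

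Theorem 1 also applies to maximum robust flow. Suppose that some path flow of rate $X$ delivers $vX$ under every $k$-link attack. Normalizing by $X$ and discarding $g$ gives a flow $f$ with $|f|-k\max_lf_l\ge\varphi(v)X$. The standard linear program for that problem [5], [6] maximizes this expression. It is therefore a $\frac{(1+v)^2}{4v}$-approximation, for every $k$, whenever an optimal solution retains a fraction $v\in(0,1/3]$ of its rate.

## IV. Single-Link Solutions Under Multi-Link Attacks

Both algorithms of [13] return a proportion vector that minimizes $\max_lc_lx_l$. This minimum is at most $\ell^*$, so they lose at most $k\ell^*$ under a $k$-link attack.

No hop-by-hop routing does better in the worst case. Connect $k$ stages in series, each with a vulnerable link of bound $p$ and a safe link of bound $1-p$. A two-class routing sends the same packets over all vulnerable links and loses $p$. Hop-by-hop forwarding loses $1-(1-p)^k$, and the ratio tends to $k$ as $p\to0$.

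This example relies on saturated links. With some spare bandwidth, single-link optimization provably protects against multi-link attacks, without knowing $k$.

*Theorem 3:* (Spare bandwidth) Consider a binary network and $h>0$. Let $\mathbf x$ be a unit $s$–$t$ flow that minimizes $\max_lc_lx_l$ subject to $x_l\le(1+h)b_l$. For every $k$, every path decomposition of $\mathbf x$ loses at most
$$\tfrac98(1+1/h)\,\ell^*$$
under a $k$-link attack, where $\ell^*$ is the optimum for that $k$ under the original bounds. If $\ell^*\le\frac{8h}{9(1+h)}$, it loses at most $\frac98\ell^*$.

The order $1/h$ is necessary for hop-by-hop forwarding. In the example above, take $h<1/2$, $p=2h$, and $k=\lceil1/h\rceil$. Even with the enlarged bounds, each vulnerable link carries at least $h$. The loss is then at least $1-1/e$, while $\ell^*=2h$.

## V. Limits of Efficient Algorithms

When $v^*$ is small, Theorem 1 certifies only about $4(v^*)^2$. We show that this is a limit on all efficient algorithms and not just on program (2).

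The *volume* of a vertex set in a regular graph is the fraction of vertices it contains. Its *expansion* is the probability that a random step from a random member leaves it. The *Small-Set Expansion Hypothesis* (SSEH) [16] states that for every $\alpha>0$ there is $\beta>0$ such that the following cases are NP-hard to distinguish: some set of volume $\beta$ has expansion at most $\alpha$, or every such set has expansion at least $1-\alpha$. Throughout, NP-hardness refers to many-one reductions.

*Theorem 4:* (Hardness) Assume SSEH. The following statements hold for acyclic binary networks with maximal-rate sessions and with $k$ part of the input.

(a) For every $\alpha>0$ and every sufficiently small constant $v>0$, it is NP-hard to distinguish
$$v^*\ge v\qquad\text{from}\qquad v^*\le(4+\alpha)v^2.$$

(b) Let $v>0$ be a sufficiently small constant. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every network with $v^*\ge v$, the link proportions of a routing $\mu$ with $D_k(\mu)>50v^{3/2}$.

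The proof is in Appendix II. By Theorem 1, the case $v^*\ge v$ *can* be distinguished from $v^*<4v^2/(1+v)^2$ in polynomial time, so part (a) is asymptotically exact. Part (b) needs a separate argument because an algorithm might return a good routing without being able to evaluate it.

Safe links are only a convenience here. Replace each of them by $R$ parallel vulnerable links of bound $b_l/R$. All previous attacks remain available, and a routing spread evenly over the new links loses at most $k/R$ more. Moreover, the attacks in our proof work against flows of any rate. Under SSEH and $\mathrm P\neq\mathrm{NP}$, maximum robust flow therefore has no constant-factor approximation, which conditionally answers a question in [11].

## VI. Related Work

Aneja, Chandrasekaran, and Nair [2] solved maximum robust flow for $k=1$. Disser and Matuschke [11] proved NP-hardness when $k$ is part of the input, and Matuschke [15] proved it for each fixed $k\ge2$. Chestnut and Zenklusen [9] reduced densest subgraph to the related interdiction problem, in which the flow is chosen after the attack.

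The closest algorithmic work concerns free session rates and fully destructive attacks. Bertsimas, Nasrabadi, and Stiller [6] proposed a union-bound linear program and bounded its ratio in terms of the proportion of flow lost by an optimal solution. Bertsimas, Nasrabadi, and Orlin [5] proved the ratio $1+\lfloor k/2\rfloor\lceil k/2\rceil/(k+1)$; see also [4]. Section III-B determines the exact worst-case dependence of that program on the lost proportion. Program (2) adds the second class needed for a prescribed rate. Its variables $\theta$ and $w$ are the standard encoding of the $k$ largest terms of a sum [7].

Our proofs adapt several known ideas. The threshold construction in Lemma 2 follows the decomposition of attack marginals by Dahan, Amin, and Jaillet [10] and by Matuschke [14]. Lemma 3 combines a small attack with a large one, in the manner of the two-cut analysis in [5]. Its constant also appears as the ratio $8/9$ for budgeted coverage in bipartite graphs [8]. Theorem 2(a) uses pipage rounding [1]. Theorem 4 starts from a result of Raghavendra, Steurer, and Tulsiani [17], and part (b) uses a self-reduction of the kind introduced for P-selective sets [18].

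## VII. Practical Issues

*Distributed computation:* Forwarding under Algorithm 1 is local, but an exact solution of (2) uses a linear-programming solver. In binary networks, an approximate solution can be computed without collecting the topology. Let $1/\varepsilon$ be an integer, and try all positive multiples of $\varepsilon$ up to one for $|g|$ and $k\theta$. Rounding either quantity up preserves feasibility. Each guess gives a packing problem with at most two constraints per link, whose columns are pairs of paths.

The Garg–Könemann method [12] solves such a problem within a factor $1+\varepsilon$ in $O(\varepsilon^{-2}|\mathcal L|\log|\mathcal L|)$ iterations. Each iteration needs two distance-vector computations, an aggregation at the source, and price updates on the chosen links. The result exceeds the bandwidths by at most a factor $1+\varepsilon$ and delivers at least $V-3\varepsilon$.

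*Open questions:* We have shown that $9/8$ is tight for the certificate $V$, but not that it is the best loss ratio achievable in polynomial time. For algorithms that return a routing without a certificate, our results place the best delivery exponent between $3/2$ and $2$. We also do not know the right form of Theorem 2(b).

## VIII. Conclusions

We showed that one header bit gives a constant-factor approximation of the worst-case loss under any number of link attacks. In binary networks, the factor is $9/8$, and the certified delivery is asymptotically the best possible under SSEH and $\mathrm P\ne\mathrm{NP}$. In such networks, spare bandwidth can replace both the header bit and knowledge of the attack size, at the price of a larger constant.

## Appendix I. Guarantees of the Algorithms

We first extract a fractional attack from program (2). We then turn it into a random attack that meets the budget on average, and finally compare that attack with attacks that never exceed the budget.

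### A. From the Linear Program to an Attack

*Lemma 1:* (Fractional attack) There is $z\in[0,1]^{\mathcal L}$ with $z(\mathcal L)\le k$ such that, with $\zeta_l=c_lz_l$, every routing $\mu$ satisfies
$$\mathbb E_{P\sim\mu}\,(1-\zeta(P))^+\le V.$$

*Proof:* Let $\mathcal Z$ be the set of $z\ge0$ with $z(\mathcal L)\le k$ and with $z_l\le1$ whenever $0<c_l<1$. For fixed $f$, linear-programming duality shows that the least feasible value of $k\theta+\sum_lw_l$ is $\max_{z\in\mathcal Z}\sum_lc_lz_lf_l$. By the minimax theorem, some $z\in\mathcal Z$ satisfies $|f|-\sum_l\zeta_lf_l\le V$ for all feasible pairs $(f,g)$.

Given $\mu$, put the paths with $\zeta(P)<1$ into $f$ and the others into $g$. This gives the claimed inequality. Finally, replace each $z_l$ by $\min(z_l,1)$. Only links with $c_l\in\{0,1\}$ are affected, so no value $(1-\zeta(P))^+$ changes. ∎

*Lemma 2:* (Random attack) Let $z$ and $\zeta$ be as in Lemma 1, and let $\mathcal F=\{l:c_l=1\}$. There are a random set $A\subseteq\mathcal F$ and numbers $r(P)\ge0$ such that:

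1. $\Pr[l\in A]\le z_l$ for every link $l$;
2. $\mathbb E_{P\sim\mu}\,r(P)\le V$ for every routing $\mu$;
3. $\Pr[P\cap A=\emptyset]\le r(P)+\zeta(P\setminus\mathcal F)$ for every $s$–$t$ path $P$.

*Proof:* Apply duality to the maximization over $\mu$ in Lemma 1. We obtain link prices $y\ge0$ and $\pi\in\mathbb R$ such that
$$r(P):=\pi+y(P)\ge(1-\zeta(P))^+\quad\forall P,\qquad \pi+\sum_lb_ly_l\le V.$$
This proves item 2.

The number $\pi$ may be negative, so we shift the prices. Let $d_0(u)$ be the distance from $s$ to $u$ under $y$. For $l=(u,u')$, put $y'_l=y_l+d_0(u)-d_0(u')\ge0$, and put $\pi'=\pi+d_0(t)$. Then $r(P)=\pi'+y'(P)$ and $\pi'=\min_Pr(P)\ge0$.

Let $d(u)$ be the distance from $s$ to $u$ under $y'+\zeta$. Since $r(P)\ge1-\zeta(P)$, we have $d(t)\ge1-\pi'$. Choose $\tau$ uniformly in $[0,1)$, and set
$$A=\{\,l=(u,u')\in\mathcal F:\ d(u)\le\tau<d(u)+\zeta_l\,\}.$$
Item 1 is immediate.

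For item 3, fix $P$. The event $\tau\ge d(t)$ has probability at most $\pi'$. Otherwise, some link $l=(u,u')$ of $P$ satisfies
$$d(u)\le\tau<d(u')\le d(u)+\zeta_l+y'_l.$$
The probability that this happens with $l\notin A$ is at most $y'_l$ if $l\in\mathcal F$, and at most $y'_l+\zeta_l$ otherwise. Summing over $l\in P$ proves item 3. ∎

*Lemma 3:* (Average and hard budgets) For arbitrary security constants, let $D_k(\mu)=1-\ell$, and let $A$ be a random link set with $\mathbb E|A|\le k$. Then $\mathbb E\,D(\mu,A)$ is at least $\varphi(1-\ell)$, and also at least $1-\frac98\ell$.

*Proof:* The loss $F(A)=1-D(\mu,A)$ is monotone and submodular, with $F(\emptyset)=0$. We may assume that the distribution of $A$ is a vertex solution maximizing $E:=\mathbb E\,F(A)$ subject to $\mathbb E|A|\le k$. If $E\le\ell$, we are done because $\varphi(v)\le v$.

Otherwise, the distribution is supported on two sets $A_1,A_2$ of sizes $k_1<k<k_2$, and $A_2$ has probability $(k-k_1)/(k_2-k_1)$. Write $F_i=F(A_i)$. Then $F_1\le\ell<F_2\le1$. Put
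$$a=\frac{k_1}{k_2},\qquad a'=\frac{k-k_1}{k_2},\qquad \omega=1-a-a',\qquad u=\frac{\ell}{F_2}.$$

For a submodular function vanishing at $\emptyset$, a uniformly random $j$-element subset of an $n$-element set has, in expectation, at least $j/n$ of the value of the whole set. Apply this to a random $k$-element subset of $A_2$. Apply it also to the gain from adding a random $(k-k_1)$-element subset of $A_2$ to $A_1$. Both attacks have at most $k$ links, so
$$\ell\ge(a+a')F_2,\qquad \ell\ge F_1+a'(F_2-F_1).$$
Equivalently, $\omega\ge1-u$ and $(1-F_1/F_2)(1-a')\ge1-u$. Since $(1-a)+(1-a')=1+\omega$, we obtain
$$1-\frac E{F_2}=\Bigl(1-\frac{F_1}{F_2}\Bigr)\frac{\omega}{1-a}\ \ge\ \frac{(1-u)\,\omega}{(1-a)(1-a')}\ \ge\ \frac{4(1-u)\,\omega}{(1+\omega)^2}\ \ge\ \frac{4(1-u)^2}{(2-u)^2}.$$
The last step uses the fact that $\omega/(1+\omega)^2$ increases on $[0,1]$. Rearranging gives
$$E\le\ell\,R(u),\qquad R(u)=\frac{4-3u}{(2-u)^2}.$$

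The function $R$ increases up to $R(2/3)=9/8$ and then decreases. Thus $E\le\frac98\ell$. If $\ell\ge2/3$, then $u\ge\ell$ gives $E\le\ell R(\ell)=1-\varphi(1-\ell)$. ∎

### B. Proofs of Theorems 1–3

Let $\mu^*$ be an optimal routing for (1).

*Proof of Theorem 1:* In a binary network, $\zeta$ vanishes outside $\mathcal F$. Lemma 2 therefore gives a random attack with $\mathbb E|A|\le k$ that holds every routing to expected delivery at most $V$. Conversely, taking expectations in (3) shows that Algorithm 1 delivers at least $V$ against every such attack. This proves (b). Applying Lemma 3 to $\mu^*$ and the attack of Lemma 2 proves (a). ∎

*Proof of Theorem 2:* (a) For $z$ from Lemma 1, consider
$$G(z)=\mathbb E_{P\sim\mu^*}\Bigl[1-\prod_{l\in P}(1-c_lz_l)\Bigr].$$
Since $1-e^{-x}\ge(1-1/e)\min(1,x)$ for $x\ge0$, Lemma 1 gives $G(z)\ge(1-1/e)(1-V)$.

The function $G$ is nondecreasing in each coordinate. It is also convex when one coordinate is increased and another is decreased by the same amount. Hence we can make all but at most one coordinate integral without changing $z(\mathcal L)$ or decreasing $G$. As $k$ is an integer, we can round the last coordinate up within the budget. This yields an attack on at most $k$ links with loss at least $G(z)$, so $\ell^*\ge(1-1/e)(1-V)$.

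(b) Let $\hat V$ be the value of (2) for $\hat c$, and apply Lemmas 1 and 2 to $\hat c$. Enlarge $A$ by including each link $l\notin\mathcal F$ independently with probability $z_l$. We still have $\mathbb E|A|\le k$.

Fix a path $P$, and let $\chi=\zeta(P\setminus\mathcal F)=\varepsilon\sum_{l\in P\setminus\mathcal F}c_lz_l$. Under the true constants, an attacked link of $\mathcal F$ passes at most a fraction $\varepsilon$ of its data. The expected fraction delivered along $P$ is therefore at most
$$\varepsilon+(r(P)+\chi)e^{-\chi/\varepsilon}\le r(P)+2\varepsilon.$$
Averaging over $\mu^*$ and applying Lemma 3 with the true constants gives $\hat V\ge\varphi(v^*)-2\varepsilon$.

Now let $B$ be any attack on at most $k$ links. If $\hat c(P\cap B)<1$, then $P\cap B$ avoids $\mathcal F$ and $c(P\cap B)<1/\varepsilon$. Concavity of the logarithm gives $1-c\ge\varepsilon^{c/(1-\varepsilon)}\ge\varepsilon^{2c}$ for $0\le c\le1-\varepsilon$. Thus every path satisfies
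$$\prod_{l\in P\cap B}(1-c_l)\ge\varepsilon^{2/\varepsilon}\bigl(1-\hat c(P\cap B)\bigr).$$
Summing over the protected flow, as in (3), gives $D(\mu,B)\ge\varepsilon^{2/\varepsilon}\hat V$. ∎

*Proof of Theorem 3:* Fix $k$, and let $(f,g,\theta)$ be optimal for (2) under the original bounds, so that $V=|f|-k\theta$.

Suppose that $1-V\le h/(1+h)$. Then $|f|\ge1/(1+h)$, so $f/|f|$ is a unit flow within the enlarged bounds. Hence $\max_lc_lx_l\le\theta/|f|$, and the loss is at most
$$k\theta/|f|=1-V/|f|\le1-V\le\tfrac98\ell^*.$$
By Theorem 1, this case occurs whenever $\ell^*\le\frac{8h}{9(1+h)}$. In the other case, the loss is at most
$$1<(1+1/h)(1-V)\le\tfrac98(1+1/h)\ell^*.\qquad∎$$

## Appendix II. Proof of Hardness

We modify the two-stage example of Section III-B by placing a random walk on a graph between a large cut and a small cut. If the graph has a small set of low expansion, the intruder can attack the small cut inside that set and the large cut outside it. This reproduces the effect of the random attack within a hard budget. We show that, without such a set, the intruder can do little better than attack the two cuts directly.

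### A. The Starting Problem

Let $H$ be a regular graph on a vertex set $U$, with loops and parallel edges allowed. Let $e(S,S')$ be the probability that a uniformly random oriented edge starts in $S$ and ends in $S'$. Write $\partial(S)=e(S,U\setminus S)$ and $\operatorname{vol}(S)=|S|/|U|$.

Let $\Phi$ be the standard normal distribution function. Define $\Gamma_\rho(p)$ as the probability that two standard normal variables of correlation $\rho$ are both at most $\Phi^{-1}(p)$. We use the following theorem of [17], in the form stated in [3].

*Property 1:* Assume SSEH. For every integer $q\ge2$, every sufficiently small $\varepsilon>0$, and every $\gamma>0$, with the three parameters chosen independently, it is NP-hard to distinguish the following regular graphs.

- *Clustered:* $U$ can be partitioned into $q$ sets $S$, each with $\operatorname{vol}(S)=1/q$ and $\partial(S)\le2\varepsilon/q$.
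- *Expanding:* every $S\subseteq U$ satisfies $e(S,S)\le\Gamma_\rho(\operatorname{vol}(S))+\gamma$, where $\rho=1-\varepsilon/2$.

We need two elementary consequences. Differentiation gives
$$\Gamma'_\rho(p)=2\Phi\Bigl(\Phi^{-1}(p)\sqrt{(1-\rho)/(1+\rho)}\Bigr).$$
First, this shows that $\Gamma_\rho(p)/p\to0$ as $p\to0$. Second, it shows that $p-\Gamma_\rho(p)$ is concave. This function vanishes at $0$ and $1$, and by Sheppard's formula its value at $1/2$ is $\arccos(\rho)/(2\pi)\ge\sqrt\varepsilon/(2\pi)$. Hence every set in an expanding graph satisfies
$$\partial(S)\ge\frac{\sqrt\varepsilon}{\pi}\min\{\operatorname{vol}(S),1-\operatorname{vol}(S)\}-\gamma. \tag{4}$$

### B. The Network

Fix a small $\eta\le1/10$ such that $1/\eta$ is an integer. Set
$$\lambda=\frac{16}\eta,\qquad \sqrt\varepsilon=\frac{\eta^3}{1400},\qquad J=\frac{40}{\eta\sqrt\varepsilon}.$$
Then $\lambda$ and $J$ are integers, and
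$$2\varepsilon\lambda(J+1)\le\eta. \tag{5}$$
Choose $\kappa_0\in(0,\eta/3]$ such that $\Gamma_\rho(3\kappa/\eta)\le\eta\kappa$ for all $0<\kappa\le\kappa_0$. Put
$$\nu=\frac{\eta\kappa_0}{24(J+1)},\qquad K=\frac{\eta\kappa_0^2\,\nu^{J+1}}{16}.$$
These constants depend only on $\eta$. We then take $q$ sufficiently large and set $\gamma=q^{-3}\le\nu$.

Given graphs $H_1,\dots,H_m$, where $m$ is a constant, we build one *gadget* for each and connect the gadgets in parallel. Let $M$ be a common multiple of $2q/\eta$ and of the numbers $2|U_i|\deg(H_i)$. It can be chosen of polynomial size, and it makes all link counts below integral.

The gadget for a graph $H$ has layers $0,\dots,J+1$, each a copy of $U$, and the following links.

- *Entry links:* $M$ vulnerable links from $s$, divided equally among the nodes of layer $0$.
- *Stages $j=1,\dots,J+1$:* $\lambda M$ vulnerable links from layer $j-1$ to layer $j$. In stage $J+1$, the endpoints of a random link are distributed as a random oriented edge of $H$. In the other stages, half of the links are distributed in this way, and the other half are divided equally among the pairs $(u,u)$.
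- *Exit links:* $M/2$ vulnerable links to $t$, divided equally among the nodes of layer $J+1$.
- *Bypass links:* one safe link from each node of layer $J+1$ to a node $o$ shared by all gadgets.

A safe link of bound $b_o$ joins $o$ to $t$. Entry links have bound $1/(mM)$, and all remaining links have bound one. The entry bounds sum to one, so the session has maximal rate. The attack budget is
$$k=mM-\Bigl(\frac12-\eta\Bigr)\frac Mq. \tag{6}$$

*Lemma 4:* (Clustered graphs) Suppose that $H_i$ is clustered and that a routing $\mu$ sends a total amount $Y$ over the bypass links of its gadget. Then $D_k(\mu)\le Y/q$.

*Proof:* One of the $q$ parts, say $S$, has bypass flow at most $Y/q$. Attack every entry link of the network except those leading to $S$ in gadget $i$. In that gadget, also attack all stage links from $S$ to $U\setminus S$, and all exit links of $S$. By (5), the number of attacked links is at most
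$$mM-\frac Mq+(J+1)\lambda M\,\frac{2\varepsilon}q+\frac M{2q}\le k.$$
Every surviving path stays in the copies of $S$ and leaves through one of their bypass links. ∎

For lower bounds, we use the *uniform routing with bypass share* $\delta\le1/2$ in a gadget. This routing is hop-by-hop. Nodes in layers $0,\dots,J$ split their flow equally among their outgoing links. Each node of layer $J+1$ sends a share $\delta$ to $o$ and splits the rest equally among its exit links. All nodes of a layer then carry equal flow, as do all links of a stage.

Fix an attack, and define the following quantities for one gadget:

- $\kappa$ is the fraction of entry links that are *not* attacked;
- $\xi_j$ is the fraction of the links of stage $j$ that are attacked, and $\xi=\sum_j\xi_j$;
- $\tau$ is the fraction of exit links that are attacked.

The attack contains $(1-\sigma)M$ vulnerable links of the gadget, where
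$$\sigma=\kappa-\lambda\xi-\tau/2$$
is its *saving*. By (6), the savings of the gadgets sum to at least $(\frac12-\eta)/q$.

*Lemma 5:* (Cost of a saving) Suppose that $\sigma>0$. The uniform routing delivers at least a fraction $\delta\sigma$ of the flow of the gadget. If $H$ is expanding, it delivers at least a fraction
$$\min\Bigl\{\frac{(1-\eta)\delta}2,\ \ (1-\delta)\bigl((1-5\eta)\sigma-\gamma\bigr),\ \ K\Bigr\}. \tag{7}$$

*Proof:* Since $\sigma>0$, we have $\tau\le2\kappa$ and $\xi\le\kappa/\lambda$. Let $p_j(u)$ be the fraction of the flow at node $u$ of layer $j$ that has met no attacked link. Let $a(u)$ be the fraction of the exit links of $u$ that are attacked. Expectations below are over a uniform $u\in U$.

We have $\mathbb Ep_0=\kappa$, and stage $j$ destroys at most a fraction $\xi_j$ of the flow. Hence $\kappa-\xi\le\mathbb Ep_j\le\kappa$ for all $j$. The delivered fraction is
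$$\delta\,\mathbb Ep_{J+1}+(1-\delta)L,\qquad\text{where } L=\mathbb E[p_{J+1}(1-a)].$$
Since $\mathbb Ep_{J+1}\ge\kappa-\xi\ge\sigma+\tau/2$, the first claim follows. For (7), we distinguish three cases.

*Case 1: $\tau\ge1-\eta$.* The bypass alone delivers at least $\delta\tau/2\ge(1-\eta)\delta/2$.

*Case 2: $\kappa\le\kappa_0$.* Let $W=\{u:p_J(u)\ge\eta\text{ or }a(u)\ge\eta\}$. Markov's inequality gives $\operatorname{vol}(W)\le3\kappa/\eta$. If $(u,u')$ is a random oriented edge of $H$, then
$$\mathbb E[p_{J+1}a]\le\mathbb E[p_J(u)a(u')]\le\eta\tau+\eta\kappa+e(W,W)\le4\eta\kappa+\gamma.$$
Therefore
$$L\ge\kappa-\kappa/\lambda-4\eta\kappa-\gamma\ge(1-5\eta)\sigma-\gamma.$$

*Case 3: $\kappa>\kappa_0$ and $\tau<1-\eta$.* We show that the intact flow spreads to more exits than the intruder has attacked. Let
$$Z_j=\{u:p_j(u)\ge\kappa_0\nu^j/2\},\qquad z_j=\operatorname{vol}(Z_j).$$
Since $\kappa\le z_0+\kappa_0/2$, we have $z_0\ge\kappa/2$.

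At a node of layer $j$ outside $Z_j$, less than a fraction $\nu$ of the incoming links are unattacked links from $Z_{j-1}$. Hence at most a fraction $\nu+\xi_j$ of the links of stage $j$ lead from $Z_{j-1}$ to $U\setminus Z_j$. For $j\le J$, this says that
$$\operatorname{vol}(Z_{j-1}\setminus Z_j)+e(Z_{j-1},U\setminus Z_j)\le2(\nu+\xi_j).$$
We also have $\partial(Z_{j-1})\le e(Z_{j-1},U\setminus Z_j)+\operatorname{vol}(Z_j\setminus Z_{j-1})$. Combining these two inequalities with (4) gives
$$z_j\ge z_{j-1}+\frac{\sqrt\varepsilon}\pi\min\{z_{j-1},1-z_{j-1}\}-(3\nu+2\xi_j). \tag{8}$$
For the last stage, regularity gives
$$z_J-z_{J+1}\le e(Z_J,U\setminus Z_{J+1})\le3\nu+2\xi_{J+1}.$$

The error terms $3\nu+2\xi_j$ over all stages sum to at most
$$\frac{\eta\kappa_0}8+\frac{2\kappa}\lambda\le\frac{\eta\kappa}4.$$
In particular, $z_j\ge\kappa/4$ for every $j$.

Let $\bar z=\tau+\eta\kappa/2$, so that $\bar z\le\min\{3\kappa,1-\eta/2\}$. We claim that $z_j\ge\bar z$ for some $j\le J$. Otherwise, each minimum in (8) is at least $\eta\kappa/4$, and summing (8) gives the contradiction
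$$z_J\ge\frac\kappa4+\frac{J\sqrt\varepsilon\,\eta\kappa}{4\pi}=\frac\kappa4+\frac{10\kappa}\pi>3\kappa.$$
Subtracting the remaining errors yields $z_{J+1}\ge\tau+\eta\kappa/4$. Thus
$$L\ge\frac{\kappa_0\nu^{J+1}}2\,(z_{J+1}-\tau)\ge2K,$$
and $(1-\delta)L\ge K$. ∎

### C. Proof of Theorem 4

*Proof of part (a):* Take $m=1$ and $b_o=1/q$. If $H$ is clustered, Lemma 4 gives $v^*\le1/q^2$.

If $H$ is expanding, use the uniform routing with $\delta=1/q$. Every attack has $\sigma\ge(\frac12-\eta)/q$. Since $\gamma=q^{-3}$ and $K$ does not depend on $q$, Lemma 5 gives
$$v^*\ge\frac{1-8\eta}{2q}$$
for all large $q$.

Choose $\eta$ so that $4/(1-8\eta)^2<4+\alpha$, and let $q=\lfloor(1-8\eta)/(2v)\rfloor$. For all sufficiently small $v$, the expanding case gives $v^*\ge v$, and the clustered case gives $v^*\le(4+\alpha)v^2$. Property 1 completes the proof. ∎

*Proof of part (b):* Fix $\eta$, and take $m=q=\lfloor(20v)^{-1/2}\rfloor$ and $b_o=1/(2q)$. Suppose that exactly one graph $H_{i^*}$ is clustered and that the others are expanding.

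We first show that $v^*\ge v$. Use the uniform routing with bypass share $1/4$ in gadget $i^*$ and $1/(4q)$ in every other gadget. Each gadget carries $1/q$ of the session, so the bound $b_o$ is respected. Under any attack, the savings sum to at least $0.4/q$.

If gadget $i^*$ saves at least $0.2/q$, it delivers at least a fraction $0.05/q$ of its flow. Otherwise, the positive savings of the other gadgets sum to at least $0.2/q$. If one of those gadgets attains the first or third term of (7), it delivers at least a fraction $0.05/q$, for large $q$. If none does, their delivered fractions sum to at least
$$\Bigl(1-\frac1{4q}\Bigr)\Bigl(\frac{0.1}q-q\gamma\Bigr)\ge\frac{0.05}q.$$
In all cases, $v^*\ge1/(20q^2)\ge v$.

Next, consider any routing $\mu$ in which gadget $i^*$ has the smallest bypass flow, possibly with ties. That flow is at most $b_o/q$. For small $v$, Lemma 4 gives
$$D_k(\mu)\le\frac1{2q^3}\le50v^{3/2}.$$
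Suppose that the algorithm excluded by part (b) exists. Then a gadget with the smallest bypass flow in its output is never gadget $i^*$.

We use this to solve satisfiability. Given $q$ formulas, apply Property 1 to map the satisfiable ones to clustered graphs and the others to expanding graphs. Run the algorithm on the resulting network, within its time bound, and discard a formula whose gadget has the smallest bypass flow. If there is no valid output, discard any formula. If exactly one formula is satisfiable, it is kept. If at least two are satisfiable, at least one of them is kept.

Now start with a list containing a single input formula. For each variable in turn, replace every formula in the list by its two restrictions. Then apply the discarding step to groups of $q$ formulas until fewer than $q$ remain. The list contains a satisfiable formula throughout if and only if the input is satisfiable. Each variable requires $O(q)$ calls, and the formulas in the final list have no variables left. Hence $\mathrm P=\mathrm{NP}$. ∎
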